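\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}
\title{Goodness-of-fit selection for censored extremes: critical levels and the risk of tail index estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For censored heavy-tailed losses, the number of order statistics may be chosen as the largest one at which an extreme Kolmogorov--Smirnov or Cram\'er--von Mises statistic is below a level $L$. We determine how the risk of the resulting censored Hill estimator depends on $L$. When more than half of the tail is uncensored, there is a finite and positive critical level. Above it, the mean squared error has the oracle order, with no logarithmic loss. Below it, a power of the sample size is lost, and this power is given by a persistence exponent of a stationary Gaussian process. The transition also occurs for complete data, and the critical level diverges at an explicit rate as the uncensored proportion falls to one half. For a related rule based on Extreme Nelson--Aalen residuals we solve the problem exactly, for every positive uncensored proportion: the critical level for the $q$th moment is the largest zero of the $q$th Hermite polynomial.
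\end{abstract}

\section{Introduction}

Large insurance claims are often still open when they are analysed, so that their tail must be estimated from right-censored data. The Extreme Kaplan--Meier (EKM) estimator of \citet{BR} does this from the $k$ largest observations. Its logarithmic moment is a censored Hill estimator, going back to \citet{WW}; see also \citet{BWW}. To choose $k$, \citet{BO} measure the distance from the EKM estimator to the fitted Pareto law by a goodness-of-fit (GoF) statistic, and keep the largest $k$ at which this statistic is below a level $L$. They choose $L$ from plots, assess the rule by its simulated mean squared error (MSE), and find the results fairly stable in $L$.

This paper asks whether $L$ affects only the constant in the MSE, or also its rate. It affects the rate, by the following mechanism. Let $k_*$ be the order of $k$ that balances bias and variance. Well below $k_*$, the GoF statistic is close to a stationary process in $\log k$. The rule returns a very small $k$ if this process stays above $L$ for a time of about $\log k_*$, which has probability about $k_*^{-\theta(L)}$ for a certain exponent $\theta(L)$. This rare event dominates the MSE when $\theta(L)<1$.

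We prove this for both statistics and for all moments of the error (Theorem \ref{thm:risk}). If $p>1/2$ denotes the uncensored proportion in the tail, the critical Kolmogorov--Smirnov level for the MSE is asymptotic to $2/\{e(2p-1)\}$ as $p\downarrow1/2$. The Cram\'er--von Mises level $0.5$ is above the critical level for complete data. In contrast, all three Cram\'er--von Mises levels simulated by \citet{BO} are below it in their more heavily censored design. We also give a rule whose critical level for the MSE is exactly $1$ for every $p\in(0,1]$ (Theorem \ref{thm:hermite}).

Threshold selection for complete data is reviewed by \citet{BD}. The closest earlier procedure is that of \citet{GH}, which also uses the last crossing of a fixed level by a diagnostic, and attains the optimal rate in probability. Limit laws for other selected Hill estimators are given by \citet{DK} and \citet{DJRW}. The adaptive bounds of \citet{GS}, \citet{CK}, \citet{BT} and \citet{LST} lose a logarithmic or iterated logarithmic factor. To our knowledge, neither the transition in $L$ nor moment bounds of the oracle order have been obtained for GoF rules, even without censoring. Our bounds concern a fixed distribution, so they do not conflict with the lower bound of \citet{CK} for uniform adaptation.

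Persistence exponents are surveyed by \citet{AS}. Their connection with special functions for square-root boundaries is classical \citep{Br,Sh,Sa}, and is the source of the Hermite zeros below. For the two GoF statistics, the relevant event is that a function-valued process avoids a ball. This event is neither monotone nor convex, and needs separate arguments.

Section \ref{sec:setting} fixes the model and the selection rules. Section \ref{sec:approx} approximates the statistics simultaneously in $k$, and Section \ref{sec:pers} studies the persistence of the limit. Section \ref{sec:appl} derives the risk of the rules and their critical levels.

\section{Setting}\label{sec:setting}

We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=I(X_i\le Y_i)$, $i\le n$, where $(X_i)$ and $(Y_i)$ are independent i.i.d.\ sequences of positive variables with continuous distribution functions $F_X$ and $F_Y$. Write $F_Z$ for the distribution function of $Z_1$, $Z_{(1)}>\dots>Z_{(n)}$ for the decreasing order statistics, and $\delta_{(i)}$ for their concomitants.

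\begin{condition}\label{cond}
All moments of $|\log Z_1|$ are finite. Both $F_X$ and $F_Y$ are absolutely continuous near infinity, and $\lambda_j(x)=xF_j'(x)/(1-F_j(x))$ satisfies
\[
\lambda_X(x)=1/\gamma_X+(c_X+o(1))x^{-\tau},\qquad \lambda_Y(x)=1/\gamma_Y+O(x^{-\tau'}),\qquad x\to\infty,
\]
for some $\gamma_X,\gamma_Y,\tau,\tau'>0$ and $c_X\ne0$. Complete data are included by allowing $Y_i=\infty$, with $\lambda_Y=1/\gamma_Y=0$.
\end{condition}

This condition is assumed throughout. It covers the Burr and Fr\'echet families. Put
\[
\gamma=(1/\gamma_X+1/\gamma_Y)^{-1},\quad p=\gamma/\gamma_X,\quad a=p-\tfrac12,\quad \beta=\gamma\tau,
\]
\[
k_*=n^{2\beta/(1+2\beta)},\qquad t_*=\log k_*,\qquad d_t=e^{(\beta+1/2)(t-t_*)}.
\]
At $k=e^t$ we have $d_t=\sqrt k\,(k/n)^\beta$, the order of the standardized bias.

\begin{definition}[Estimators and selection rules]
For $1\le k<n$ and $s\ge1$ let
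\[
\F_{k,n}(s)=1-\prod_{i\le k:\ Z_{(i)}\le sZ_{(k+1)}}\Big(1-\frac{\delta_{(i)}}i\Big),\qquad
\hat\gamma_k=\int_1^\infty\log s\dd\F_{k,n}(s),
\]
and $F^\circ_k(s)=1-s^{-1/\hat\gamma_k}$. The Kolmogorov--Smirnov (KS) and Cram\'er--von Mises (CM) statistics are, respectively,
\[
D_k=\sqrt k\,\sup_{s\ge1}|\F_{k,n}(s)-F_k^\circ(s)|,\qquad
D_k=\Big(k\int(\F_{k,n}-F_k^\circ)^2\dd F_k^\circ\Big)^{1/2},
\]
with $D_k=\infty$ if $\hat\gamma_k=0$. We call $k$ accepted if $D_k<L$, and let $\hat k$ be the largest accepted value. If there is none, $\hat k$ takes a deterministic default value, such as $\lfloor0.2n\rfloor$.
\end{definition}

Because of the square root, the CM level of \citet{BO} is our $L^2$.

\begin{definition}[Limit process]
Let $p>1/2$ and let $W$ be a two-sided Brownian motion. For $x,y\ge0$ put
\[
G(x,y)=\sqrt p\,e^{-px}\big\{e^{y/2}I(y<x)-pxe^{-ay}\big\},
\]
\[
U_t(x)=\int_{-\infty}^tG(x,t-s)\dd W(s),\qquad O_t=\int_{-\infty}^te^{-a(t-s)}\dd W(s).
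\]
We write $\|f\|=\sup_{x\ge0}|f(x)|$ in the KS case, and $\|f\|^2=\int_0^\infty|f(x)|^2pe^{-px}\dd x$ in the CM case.
\end{definition}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $A_n\prec B_n$, or $A_n=O_\prec(B_n)$, if for each $\varepsilon>0$ the bound $|A_n|\le n^\varepsilon B_n$ holds w.o.p., simultaneously over the stated range of indices. The constants $c,C>0$ may change from line to line.

\section{Strong approximation of tail processes}\label{sec:approx}

The events that decide the risk have polynomially small probability, so we need approximations that hold w.o.p.

Let $R(x)=-\log(1-F_Z(x))$, $R_i=R(Z_{(i)})$, $R_{n+1}=0$ and $\pi(r)=\pr(\delta_1=1\mid R(Z_1)=r)$. By R\'enyi's representation we may take
\[
R_i-R_{i+1}=E_i/i,\qquad \delta_{(i)}=I(V_i\le\pi(R_i)),
\]
with standard exponential $E_i$ and uniform $V_i$, all independent. For large $r=R(x)$ we have $\pi(r)=\lambda_X(x)/(\lambda_X+\lambda_Y)(x)$, and $\gamma_X^{-1}\log x$ has derivative $g(r)=\gamma_X^{-1}/(\lambda_X+\lambda_Y)(x)$ with respect to $r$. Since $1-F_Z(x)\sim Cx^{-1/\gamma}$, there is $b\neq0$ such that
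\begin{equation}\label{eq:alpha}
|\pi(r)-p|+|g(r)-p|=O(e^{-2cr}),\qquad \alpha(r):=\pi(r)-g(r)\sim\sqrt p\,be^{-\beta r}.
\end{equation}
Define
\[
\xi_i=\frac i{\gamma_X}\log\frac{Z_{(i)}}{Z_{(i+1)}},\qquad
\Sigma(u)=\sum_{i\le u}\xi_i,\qquad S(u)=\sum_{i\le u}(\delta_{(i)}-\xi_i).
\]

\begin{lemma}[Coupling of the residual sums]\label{lem:coupling}
Let $p\in(0,1]$ and fix an integer $k_0\geq 0$. There is a Brownian motion $B$ such that, with $\widetilde B(u)=B(u)+p^{-1/2}\int_0^u\alpha(\log(n/v))\dd v$, we have for $1\le i,u\le n/\log n$
\begin{gather*}
S(u)=\sqrt p\,\widetilde B(u)+O_\prec\big(1+\sqrt u\,(u/n)^c\big),\\
\Sigma(u)=pu\{1+O((u/n)^c)\}+O_\prec(\sqrt u),\qquad \xi_i\prec1.
\end{gather*}
Moreover, $(E_i,V_i)_{i\le k_0}$ is independent of $(B,(E_i,V_i)_{i>k_0})$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives $\mathcal N(v):=\#\{i:ne^{-R_i}<v\}=v+O_\prec(1+\sqrt v)$, and hence $v_k:=ne^{-R_{k+1}}=k+O_\prec(\sqrt k)$. Thus, w.o.p., $\xi_i=i\int_{R_{i+1}}^{R_i}g\le CE_i$ in the stated range. If $f(r)=O(e^{-cr})$, then
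\begin{align}
\sum_{i\le k}i\int_{R_{i+1}}^{R_i}f&=\int_0^{v_k}\frac{\mathcal N(v)}vf(\log(n/v))\dd v\nonumber\\
&=\int_0^kf(\log(n/v))\dd v+O_\prec\big(\sqrt k\,(k/n)^c\big).\label{eq:f}
\end{align}
Taking $f=g-p$ and using $\sum_{i\le k}E_i=k+O_\prec(\sqrt k)$ proves the claim on $\Sigma$.

The variables $\epsilon_i=I(V_i\le p)-pE_i$ are i.i.d., with mean zero, variance $p$ and exponential tails. Applying \citet{KMT} to $(\epsilon_i)_{i>k_0}$ yields $B$ with the required independence and $\sum_{i\le u}\epsilon_i-\sqrt pB(u)\prec1$. Next,
\[
\Delta_i=\delta_{(i)}-i\int_{R_{i+1}}^{R_i}\pi-\epsilon_i
\]
is a martingale difference sequence as $i$ decreases, because the first two terms both have conditional mean $\int_0^\infty\pi(R_{i+1}+r)ie^{-ir}\dd r$. We have $|\Delta_i|\le1+E_i$, and for $i\le k$ the conditional variance is at most $Ce^{-2cR_{k+1}}\prec(k/n)^{2c}$. The martingale Rosenthal inequality \citep[Theorem 2.11]{HH}, with arbitrarily high moments, gives $\sum_{i\le k}\Delta_i\prec1+\sqrt k(k/n)^c$. Adding \eqref{eq:f} with $f=\alpha$ proves the claim on $S$.
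\end{proof}

From now on $\dd W(s)=e^{-s/2}\dd B(e^s)$. The bias of the fitted curve has the shape
\[
\psi(x)=b\int_0^\infty G(x,y)e^{-(\beta+1/2)y}\dd y
=b\sqrt p\,e^{-px}\Big\{\frac{1-e^{-\beta x}}\beta-\frac{px}{p+\beta}\Big\}.
\]

\begin{theorem}[Approximation of the GoF statistics]\label{thm:approx}
Let $p>1/2$ and $\varepsilon\in(0,1)$. There is $\kappa>0$ such that, for every $\eta>0$, the following holds w.o.p.\ for all $t\in[\varepsilon t_*,(1+\kappa)t_*]$ and $k=\lfloor e^t\rfloor$:
\begin{align*}
\big|D_k-\|U_t+d_t\psi\|\big|&\le\eta(1+d_t),\\
\Big|\sqrt k\Big(\frac{\hat\gamma_k}{\gamma_X}-1\Big)+\sqrt p\Big(O_t+\frac{b\,d_t}{p+\beta}\Big)\Big|&\le\eta(1+d_t).
\end{align*}
\end{theorem}

\begin{proof}
For small $\kappa$ we have $n^c\le k\le n^{1-c}$ and $d_t\le n^{\beta\kappa}$. The exponents $c$ below can be chosen independently of small $\kappa$, so fixed powers of $1+d_t$ are absorbed into errors of order $n^{-c}$. Let $\dd\widetilde W(s)=e^{-s/2}\dd\widetilde B(e^s)$. By \eqref{eq:alpha}, uniformly for $s\le t$,
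\begin{equation}\label{eq:drift}
\dd\widetilde W(s)=\dd W(s)+(b+o(1))d_s\dd s .
\end{equation}

Put $\bar F(x)=1-\F_{k,n}(e^{\gamma x})$, $x_j=p^{-1}\sum_{j<i\le k}\xi_i/i$ and $j_0=\lceil k^{a/2}\rceil$. Let $j_0\le j\le k$ and $x_j\le x<x_{j-1}$. Then $\bar F(x)=\prod_{j<i\le k}(1-\delta_{(i)}/i)$, so
\[
-\log\bar F(x)-px=\sum_{j<i\le k}\frac{\delta_{(i)}-\xi_i}i+O_\prec(1/j).
\]
Summation by parts and Lemma \ref{lem:coupling} show that $x=\log(k/j)+O_\prec(n^{-c})$, and that the right-hand side equals
\[
\sqrt p\int_{\log j}^{\log k}e^{-s/2}\dd\widetilde W(s)+O_\prec(n^{-c}j^{-1/2}).
\]
The integral is $O_\prec((1+d_t)j^{-1/2})$. By the Brownian modulus of continuity, its limits may be replaced by $t-x$ and $t$ with an error of the same form as the one displayed. Exponentiating, and using $\sqrt k\,e^{-px}j^{-1/2}\le2(j/k)^a\le2$, we obtain
\begin{equation}\label{eq:ekm}
\sqrt k\,(e^{-px}-\bar F(x))=\sqrt p\,e^{-px}\int_{t-x}^te^{(t-s)/2}\dd\widetilde W(s)+O_\prec(n^{-c}).
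\end{equation}
For $x\ge x_{j_0}$, monotonicity bounds both $\sqrt k e^{-px}$ and $\sqrt k\bar F(x)$ by $C\sqrt k(j_0/k)^p=O(k^{-a/2})$, while the first term on the right is $O_\prec((1+d_t)(1+x)e^{-ax})$. Hence \eqref{eq:ekm} holds for all $x\ge0$.

We have $\hat\gamma_k/\gamma_X=p\int_0^{x_0}\bar F-px_0\bar F(x_0)$ and $x_{j_0}\le x_0\prec1$. Integrating \eqref{eq:ekm} over $[0,x_0]$ and using the last bounds gives
\[
\sqrt k\,(\hat\gamma_k/\gamma_X-1)=-\sqrt p\int_{-\infty}^te^{-a(t-s)}\dd\widetilde W(s)+O_\prec(n^{-c}).
\]
Uniformly in $x$,
\[
1-F_k^\circ(e^{\gamma x})=e^{-px}\{1+px(\hat\gamma_k/\gamma_X-1)\}+O((\hat\gamma_k-\gamma_X)^2),
\]
and therefore
\[
\sqrt k\,(\F_{k,n}-F_k^\circ)(e^{\gamma x})=\int_{-\infty}^tG(x,t-s)\dd\widetilde W(s)+O_\prec(n^{-c}).
\]
In the variable $x$, the measure $\dd F_k^\circ$ is within $O(|\hat\gamma_k-\gamma_X|)$ of $pe^{-px}\dd x$ in total variation. Exchanging them alters the squared CM statistic by $O_\prec((1+d_t)^3k^{-1/2})$. Both claims now follow from \eqref{eq:drift} and $\sup_x|G(x,y)|\le Ce^{-ay}$.
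\end{proof}

The rule searches over all $k<n$, so larger values of $k$ must be excluded.

\begin{lemma}[Rejection of large $k$]\label{lem:large}
For all $L,\kappa>0$, w.o.p.\ no $k\ge k_*^{1+\kappa}$ is accepted.
\end{lemma}

\begin{proof}
The KS statistic dominates the CM statistic, so we treat the latter. Given $Z_{(k+1)}=z$, $\F_{k,n}$ is the Kaplan--Meier estimator for a sample of size $k$ from the laws $F_j^z(s)=1-(1-F_j(zs))/(1-F_j(z))$, $j\in\{X,Y\}$. By \citet{BLM}, the variable
\[
\sqrt k\,\sup_s\,(1-F_Y^z(s))\,|\F_{k,n}(s)-F_X^z(s)|
\]
exceeds $x$ with probability at most $2.5e^{-2x^2+Cx}$, where $C$ is absolute. Thus, w.o.p.\ and for all $k\ge k_*^{1+\kappa}$, it is at most $n^{\beta\kappa/2}$, and also $1-F_Z(z)\ge k/(2n)$.

Suppose that, for infinitely many $n$, some outcome satisfying these bounds has $D_k<L$ for such a $k$. Pass to a subsequence with $z\to z_0\in[0,\infty]$. Wherever $1-F_X^z$ is bounded away from zero, so is $1-F_Y^z$, uniformly in $z$. By monotonicity, $\sup|\F_{k,n}-F_X^z|\to0$. Together with $D_k<L$, this gives $F_X^z(e^{\hat\gamma_ky})\to1-e^{-y}$ for all $y>0$.

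If $z_0<\infty$, convergence of types shows that $\log X_1$ given $X_1>z_0$ has a shifted exponential law. This contradicts $c_X\ne0$. If $z_0=\infty$, then $\hat\gamma_k\to\gamma_X$ and, uniformly for $y\in[0,1]$,
\[
\log\frac{1-F_k^\circ(e^y)}{1-F_X^z(e^y)}=\Big(\frac1{\gamma_X}-\frac1{\hat\gamma_k}\Big)y+c_Xz^{-\tau}\Big\{\frac{1-e^{-\tau y}}\tau+o(1)\Big\}.
\]
Since $1-e^{-\tau y}$ is not linear, this function has $L^2[0,1]$ norm at least $cz^{-\tau}\ge c(k/n)^\beta$. Hence $D_k\ge cn^{\beta\kappa}-Cn^{\beta\kappa/2}\to\infty$, again a contradiction.
\end{proof}

\section{Persistence of the limit process}\label{sec:pers}

In this section $p>1/2$. We refer to \citet{Bo} for the standard facts on Gaussian measures that we use: positivity of centred balls, Fernique's theorem, concentration, hypercontractivity and the Cameron--Martin theorem.

\subsection{The persistence exponent}

\begin{definition}[Persistence exponent]
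Let $Q_L(T)=\pr(\|U_t\|\ge L\text{ for all }0\le t\le T)$, and
\[
\theta(L)=\liminf_{T\to\infty}\frac{-\log Q_L(T)}T,\qquad
\bar\theta(L)=\limsup_{T\to\infty}\frac{-\log Q_L(T)}T.
\]
\end{definition}

We first bound the memory of $U$. Let $\Omega_s$ be the $1/3$-H\"older seminorm of $W$ on $[s-1,s]$, and put
\[
H_s=\sum_{j\ge0}e^{-aj}\Omega_{s-j},\qquad P_t^s=\int_{-\infty}^sG(\cdot,t-u)\dd W(u),\quad t\ge s.
\]
The total variation of $G(x,\cdot)$ on $[y,\infty)$ is at most $Ce^{-ay}$, uniformly in $x$. Integration by parts on unit intervals gives, for $t\ge s$ and $0\le h\le1$,
\begin{equation}\label{eq:memory}
\|P_t^s\|_\infty\le Ce^{-a(t-s)}H_s,\qquad
\|P_{s+h}^s-U_s\|_\infty+|U_s(h)|\le Ch^{1/3}H_s.
\end{equation}
For the second bound, note that $P^s_{s+h}$ is $U_s$ computed from the path $W((\cdot+h)\wedge s)$. The $\Omega_{s+j}$, $j\in\mathbb Z$, are i.i.d.\ with Gaussian tails. The sum $\sum_{0\le j<J}H_{s+j}$ combines them with bounded weights of total $O(J)$, so Chernoff's bound gives
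\begin{equation}\label{eq:H}
\pr\Big(\sum_{0\le j<J}H_{s+j}>KJ\Big)\le e^{-(K-C)J}.
\end{equation}

The function $\chi(r)=-\log\pr(\sup_{0\le t\le1}\|U_t\|\le r)$ is finite for $r>0$, and is $O(e^{-cr^2})$ as $r\to\infty$. Symmetric convex events are positively correlated under a centred Gaussian measure \citep{Ro}, so
\begin{equation}\label{eq:ball}
\pr\Big(\sup_{0\le t\le T}\|U_t\|\le r\Big)\ge e^{-\lceil T\rceil\chi(r)}.
\end{equation}
Finally, let $m^2=\E\|U_0\|^2$ and $\sigma_0=\|\int_0^\infty G(\cdot,y)\dd y\|>0$. Let $\sigma$ be the least constant, finite by Young's inequality, such that
\[
\int_{\mathbb R}\Big\|\int_0^\infty G(\cdot,y)f(t-y)\dd y\Big\|^2\dd t\le\sigma^2\int_{\mathbb R}f^2\qquad\text{for all }f\in L^2(\mathbb R).
\]

\begin{theorem}[Properties of the exponent]\label{thm:theta}
The function $\theta$ is positive, finite and strictly increasing on $(0,\infty)$, with $\theta(0+)=0$. It satisfies $\bar\theta(L)\le\theta(L+)$ and, for every $r>0$,
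\begin{equation}\label{eq:bounds}
\frac{(L-m)_+^2}{2\sigma^2}\le\theta(L)\le\bar\theta(L)\le\frac{(L+r)^2}{2\sigma_0^2}+\chi(r).
\end{equation}
\end{theorem}

\begin{proof}
\emph{The bounds.} The variable $(\int_0^T\|U_t\|^2\dd t)^{1/2}$ has mean at most $m\sqrt T$ and is $\sigma$-Lipschitz in Cameron--Martin directions. Gaussian concentration gives the left inequality. For the right one, add to $W$ a constant drift $u>(L+r)/\sigma_0$ on $[-\sqrt T,T]$. For large $T$, this shifts each $U_t$, $0\le t\le T$, by a function of norm at least $L+r$. It multiplies the probability of the symmetric event in \eqref{eq:ball} by at least $\exp\{-u^2(T+\sqrt T)/2\}$, which proves the inequality.

\emph{Small levels.} Let $\Gamma_t$ be the $L^2[0,1]$ distance from $x\mapsto\int_{t-x}^te^{(t-s)/2}\dd W(s)$ to the linear functions. Then $\|U_t\|\ge c\Gamma_t$. The process $\Gamma$ is continuous, and never vanishes because $W$ is smooth on no interval. The events $\{\min_{[j,j+1]}\Gamma<L/c\}$ therefore have a common probability that tends to zero with $L$. Each is independent of the family of all others but its two neighbours. If their probability is at most $x(1-x)^2$, the Lov\'asz local lemma gives $Q_L(T)\ge(1-x)^{\lceil T\rceil}$. Thus $\theta(0+)=0$.

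\emph{Positivity, and comparison with $\bar\theta$.} Fix $\varepsilon\in(0,1)$ and $0<\eta<L/2$. For a large integer $\ell$ put $M=\lceil\varepsilon\ell\rceil$ and $s_j=j(\ell+M)$. The events
\[
A_j=\{\|U_t-P_t^{s_j}\|\ge L-\eta\text{ for all }s_j+M\le t\le s_{j+1}\}
\]
are independent. By \eqref{eq:memory}, \eqref{eq:H} and the finiteness of $\bar\theta$,
\[
\pr(A_j)\le Q_{L-2\eta}(\ell)+\pr(CH_0>\eta e^{aM})\le2Q_{L-2\eta}(\ell).
\]
If $\|U_t\|\ge L$ on $[0,s_J]$, then $A_j$ occurs for each $j<J$ unless $CH_{s_j}>\eta e^{aM}$. By \eqref{eq:H}, more than $\varepsilon J$ such exceptions occur with probability at most $e^{-K_\ell s_J}$, where $K_\ell\to\infty$ as $\ell\to\infty$. Hence
\[
Q_L(s_J)\le4^JQ_{L-2\eta}(\ell)^{(1-\varepsilon)J}+e^{-K_\ell s_J},
\]
and, for all large $\ell$,
\[
\theta(L)\ge\frac{-(1-\varepsilon)\log Q_{L-2\eta}(\ell)-\log4}{\ell+M}.
\]
The process $U$ is ergodic and $\pr(\|U_0\|<L-2\eta)>0$, so $Q_{L-2\eta}(\ell)\to0$. This proves $\theta(L)>0$. Letting $\ell\to\infty$ and then $\varepsilon\to0$ gives $\theta(L)\ge\bar\theta(L-2\eta)$, and thus $\bar\theta(L)\le\theta(L+)$ for every $L$.

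\emph{Strict monotonicity.} Let $L'=L+2\eta>L$. Write $W=\varrho W'+\varepsilon W''$, with independent Brownian motions $W',W''$ and $\varrho=\sqrt{1-\varepsilon^2}$, and correspondingly $U=\varrho U'+\varepsilon U''$. For small $\varepsilon$, the bounds $\|U'_t\|\ge L'$ and $\|U''_t\|\le\eta/\varepsilon$ imply $\|U_t\|\ge L$. Hypercontractivity states that $\E[f_1(W)f_2(W')]\le\|f_1\|_{L^{1+\varrho}}\|f_2\|_{L^{1+\varrho}}$. Applied to the indicators of the two persistence events, and combined with \eqref{eq:ball}, it yields
\[
Q_{L'}(T)e^{-\lceil T\rceil\chi(\eta/\varepsilon)}\le\{Q_L(T)Q_{L'}(T)\}^{1/(1+\varrho)}.
\]
Therefore $\theta(L)\le\varrho\,\theta(L')+2\chi(\eta/\varepsilon)$. Since $1-\varrho\ge\varepsilon^2/2$ and $\chi(\eta/\varepsilon)=o(\varepsilon^2)$, this is less than $\theta(L')$ for small $\varepsilon$.
\end{proof}

\subsection{Persistence in the presence of bias}

Near $k_*$ the bias may cancel the noise and so cause an acceptance. The next lemma shows that avoiding this does not change the exponent.

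\begin{lemma}[Passing the optimal sample fraction]\label{lem:glue}
For $L'>L>0$ there is $\eta>0$ such that, as $T\to\infty$,
\[
\pr\big(\|U_t+d_t\psi\|\ge L+\eta(1+d_t)\text{ for all }t\ge t_*-T\big)\ge e^{-(\bar\theta(L')+o(1))T}.
\]
\end{lemma}

\begin{proof}
By stationarity we may take $t_*=0$. By linear independence, there is $c_0>0$ such that $\|f\|\ge c_0(|c_2|+|c_3|)$ whenever $f=c_1e^{-px}+c_2xe^{-px}+c_3\psi$ on $[0,1]$ or on $[2,3]$. Put $\eta=\min\{(L'-L)/5,c_0/4\}$, and fix $s\le-1$ with $d_{s+1}\|\psi\|\le\eta$.

Let $\varepsilon>0$ and $J=\lceil\varepsilon T\rceil$. By \eqref{eq:H} we can fix $K$ such that $\pr(\min_{0\le j<J}H_{T+j}>K)\le Q_{L'}(T+J)/2$ for large $T$. A union bound over $j$ and stationarity then show that
\[
\mathcal A=\{\|U_t\|\ge L'\text{ on }[s-T,s],\ H_s\le K\}
\]
has probability at least $Q_{L'}(T+J)/(2J)$. On $\mathcal A$ the required inequality holds for $-T\le t\le s$. As $\varepsilon$ is arbitrary, it suffices to show that, given $\mathcal A$, it holds for all $t>s$ with probability bounded below independently of $T$.

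For $\Delta\in(0,1)$, $M>0$ and $t\ge s$, put
\[
\varphi_t=\frac1\Delta\int_s^{t\wedge(s+\Delta)}G(\cdot,t-u)\dd u,\qquad
\mathcal B_\pm=\{\|U_t-P_t^s\mp M\varphi_t\|\le\eta d_t\text{ for all }t\ge s\}.
\]
The process $(U_t-P_t^s)/d_t$ is continuous and tends to zero, and $\mathcal B_\pm$ are Cameron--Martin shifts of a centred ball for it. They therefore have positive probability. They do not depend on $T$, and are independent of the increments of $W$ before $s$.

Let $t\ge s+\Delta$. The interval $[t-s-\Delta,t-s]$ misses $[0,1]$ or $[2,3]$. On the missed interval, $\varphi_t=c_1e^{-px}+c_2xe^{-px}$ with $|c_2|\ge p^{3/2}e^{-a(t-s)}$. On $\mathcal A\cap\mathcal B_\pm$, \eqref{eq:memory} thus gives
\[
\|U_t+d_t\psi\|\ge(c_0p^{3/2}M-CK)e^{-a(t-s)}+\tfrac34c_0d_t\ge L'+\tfrac12c_0d_t,
\]
once $M$ is large enough. Fix such an $M$, which does not depend on $\Delta$.

Now let $s\le t\le s+\Delta$, and write $\|f\|_\Delta=\|fI_{(\Delta,\infty)}\|$. Uniformly on $x>\Delta$ we have $\varphi_t=\Delta^{-1}(t-s)G(\cdot,0)+O(\Delta)$. The convex function $v\mapsto\|U_s+vG(\cdot,0)\|_\Delta$ is at least $\|U_s\|_\Delta$ on one of the half-lines $v\ge0$, $v\le0$. Choose the sign in $\mathcal B_\pm$ accordingly; this choice depends only on the past. On $\mathcal A\cap\mathcal B_\pm$, \eqref{eq:memory} gives
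\[
\|U_t+d_t\psi\|\ge L'-CK\Delta^{1/3}-CM\Delta-2\eta\ge L+2\eta
\]
for small $\Delta$. Since $d_t\le1$ here, the proof is complete.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Risk of the selection rules}

For deterministic $k$ in the range of Theorem \ref{thm:approx}, the error of $\hat\gamma_k$ has order $k^{-1/2}+(k/n)^\beta$, which is smallest for $k$ of order $k_*$. We therefore call $k_*^{-q/2}$ the oracle order of the $q$th absolute moment of the error. By Theorem \ref{thm:theta}, the \emph{critical level}
\[
L_q=\inf\{L>0:\theta(L)>q/2\}
\]
is positive and finite. It depends only on $q$, $p$ and the choice of statistic.

\begin{theorem}[Phase transition of the risk]\label{thm:risk}
Let $p>1/2$ and $q>0$, and consider either the KS or the CM rule.
\begin{itemize}
\item[i)] If $L>L_q$, then $\E|\hat\gamma_{\hat k}-\gamma_X|^q=O(k_*^{-q/2})$.
\item[ii)] If $0<L<L_q$, then $\theta(L+)<q/2$ and
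\[
k_*^{-\theta(L+)-o(1)}\le\E|\hat\gamma_{\hat k}-\gamma_X|^q\le k_*^{-\theta(L-)+o(1)}.
\]
In particular, the risk is $k_*^{-\theta(L)+o(1)}$ for all but countably many $L<L_q$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:theta}, $\theta(L-)>q/2$ in case i) and $\theta(L+)<q/2$ in case ii). Fix $\varepsilon\in(0,1)$. Let $\mathcal G$ be the event on which the conclusions of Theorem \ref{thm:approx} and Lemma \ref{lem:large} hold, with a sufficiently small $\eta$.

\emph{Upper bounds.} Take $0<\vartheta<\theta(L-)$, and $L''<L$ with $\theta(L'')>\vartheta$. Put $\hat t=\log\hat k$ if some $k$ is accepted, and $\hat t=0$ otherwise. Let $u\ge\varepsilon t_*$. On $\mathcal G\cap\{\hat t<u\}$ we have $\|U_t\|\ge L''$ for $u+1\le t\le t_*-C$, so
\[
\pr(\mathcal G,\ \hat t<u)\le Ce^{-\vartheta(t_*-u)}.
\]
On $\mathcal G_u=\mathcal G\cap\{u\le\hat t<u+1\}$ we have $\sup_{[u,u+1]}\|U_t\|\ge cd_u-C$, so also $\pr(\mathcal G_u)\le C\exp(-cd_u^2)$. Since $\sup_{[0,1]}|O_t|$ has all moments, Theorem \ref{thm:approx} and H\"older's inequality give
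\[
\E\big[|\hat\gamma_{\hat k}-\gamma_X|^q;\,\mathcal G_u\big]\le Ce^{-qu/2}(1+d_u)^q\,\pr(\mathcal G_u)^{1-\varepsilon}.
\]
We sum this over $u=\varepsilon t_*,\varepsilon t_*+1,\dots$; the terms with $u\ge t_*$ contribute $O(k_*^{-q/2})$. On $\mathcal G^c\cup\{\hat t<\varepsilon t_*\}$ we use H\"older's inequality with $0\le\hat\gamma_{\hat k}\le2\max_i|\log Z_i|$, whose moments are $n^{o(1)}$. Altogether,
\[
\E|\hat\gamma_{\hat k}-\gamma_X|^q\le k_*^{-(1-\varepsilon)^2\vartheta+o(1)}+Ck_*^{-q/2}\sum_{0\le j\le t_*}e^{\{q/2-(1-\varepsilon)\vartheta\}j}.
\]
In case i), choose $\vartheta$ and $\varepsilon$ with $(1-\varepsilon)^2\vartheta>q/2$. In case ii), let $\vartheta\uparrow\theta(L-)$ and $\varepsilon\downarrow0$.

\emph{Lower bound.} We first ensure that some small $k$ is accepted, so that the default value is not used. Fix $k_0>L^{-2}$, and use it in Lemma \ref{lem:coupling}. Suppose that the top $k_0$ observations are uncensored and that $\xi_1=\dots=\xi_{k_0}$. The fitted survival function at the $j$th largest of them is then $\exp(-\sum_{i=j}^{k_0}1/i)\in[(j-1)/k_0,j/k_0]$, so $D_{k_0}\le k_0^{-1/2}<L$. By continuity and \eqref{eq:alpha}, there is $\varepsilon_0\in(0,1)$ such that, for large $n$, the top $k_0$ observations are uncensored and $k_0$ is accepted whenever $R_{k_0+1}\ge\frac12\log n$ and
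\[
\mathcal E=\{V_i\le p/2\text{ and }|E_i-1|\le\varepsilon_0\text{ for all }i\le k_0\}
\]
occurs.

Fix $L'>L$. Let $\mathcal P$ be the event of Lemma \ref{lem:glue} with $T=t_*$, intersected with the event $R_{k_0+1}\ge\frac12\log n$, which holds w.o.p. Then $\pr(\mathcal P)\ge k_*^{-\bar\theta(L')-o(1)}$, and $\mathcal P$ is independent of $(E_i,V_i)_{i\le k_0}$. On $\mathcal E\cap\mathcal P\cap\mathcal G$ we have $k_0\le\hat k\le k_1:=\lceil k_*^\varepsilon\rceil$.

On $\mathcal E\cap\mathcal P$, condition on $B$ and on all $E_i,V_i$ except $E_1$. As $E_1$ runs through $[1-\varepsilon_0,1+\varepsilon_0]$, only $Z_{(1)}$ changes, and its logarithm increases at speed at least $\gamma/2$. Its weight in $\F_{k,n}$ is $\prod_{i=2}^k(1-\delta_{(i)}/i)\ge1/k$. The values of $E_1$ for which $\min_{k\le k_1}|\hat\gamma_k-\gamma_X|\le k_1^{-3}$ thus form a set of Lebesgue measure $O(1/k_1)$. It follows that
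\[
\E|\hat\gamma_{\hat k}-\gamma_X|^q\ge k_1^{-3q}\big\{\tfrac12\pr(\mathcal E)\pr(\mathcal P)-\pr(\mathcal G^c)\big\}\ge k_*^{-3q\varepsilon-\bar\theta(L')-o(1)}.
\]
Let $\varepsilon\downarrow0$ and $L'\downarrow L$, and use $\bar\theta(L')\le\theta(L'+)$.
\end{proof}

For any $L>0$, part i) applies when $q$ is small. Hence $\sqrt{k_*}(\hat\gamma_{\hat k}-\gamma_X)$ is always tight, and the transition cannot be seen from rates in probability. On the other hand $L_q\to\infty$ as $q\to\infty$, so no fixed level gives the oracle order for all moments.

\subsection{Size of the critical level}

Let $\nu(\ell)$ be the principal eigenvalue of $f\mapsto-f''+xf'$ on $(\ell,\infty)$, with Gaussian weight and $f(\ell)=0$. It is continuous and strictly increasing in $\ell$. A stationary Ornstein--Uhlenbeck process $\Xi$ with covariance $e^{-|t|/v}$ satisfies
\begin{equation}\label{eq:ou}
\pr(\Xi_t\ge\ell\text{ for all }0\le t\le T)=e^{-\nu(\ell)T/v+O(1)};
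\end{equation}
see \citet{Sa}. If $h_j$ is the largest zero of the probabilists' Hermite polynomial $\mathit{He}_j$, then $\nu(h_j)=j$, because $\mathit{He}_j$ is a positive eigenfunction on $(h_j,\infty)$.

\begin{theorem}[Bounds on the critical level]\label{thm:level}
Let $p>1/2$ and $q>0$.
\begin{itemize}
\item[i)] We have $L_q\le m+\sigma\sqrt q$. As $p\downarrow1/2$,
\[
(2p-1)L_q\to c_\star\sqrt{2q},
\]
where $c_\star=1/e$ for KS and $c_\star=\sqrt{2/27}$ for CM.
\item[ii)] For CM, $\sigma^2=\sup_\omega\Phi(\omega)$ and $m^2=\frac1{2\pi}\int_{\mathbb R}\Phi$, where
\[
\Phi(\omega)=\frac{w\{(5u+27)w+9(u+6)(u-1)\}}{27pu\,(w+3u)^2(w+u-2)},\qquad u=3-\frac1p,\quad w=\frac{\omega^2+1/4}{p^2}.
\]
\item[iii)] For CM and any $\mu\ge1/2$ with $2\mu+1>3p$, we have $\theta(L)\le\nu(L/\varsigma)/v$, where
\[
v=\frac{a\mu+1/4}{a\mu(a+\mu)},\qquad
\varsigma^2=\frac{p^2(2\mu+1-3p)(\mu-a)^2\,v}{2(\mu+1/2)^4}.
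\]
\end{itemize}
\end{theorem}

\begin{proof}
i) By \eqref{eq:bounds}, $L_q\le m+\sigma\sqrt q$, and $L_q\ge\sigma_0\sqrt{q-2\chi(r)}-r$ whenever $2\chi(r)<q$. Write $G=G_1-G_2$, with
\[
G_1=\sqrt p\,e^{-ay}e^{-p(x-y)}I(y<x),\qquad G_2=\sqrt p\,pxe^{-px}e^{-ay}.
\]
Since $\|pxe^{-px}\|=c_\star$, the kernel $G_2$ alone has $\sigma=\sigma_0=\sqrt p\,c_\star/a$. For $G_1$ we have $\int G_1\dd y\le p^{-1/2}$ and, by the Cauchy--Schwarz inequality,
\[
\sup_x\Big|\int_0^\infty G_1(x,y)f(t-y)\dd y\Big|^2\le\frac12\int_0^\infty e^{-2ay}f(t-y)^2\dd y.
\]
So $\sigma$ and $\sigma_0$ both equal $\sqrt p\,c_\star/a+O(a^{-1/2})$.

The part of $U_t(x)$ due to $G_1$ is $\sqrt p\,(e^{-ax}\bar O_{t-x}-e^{-px}\bar O_t)$, where $\bar O_t=\int_t^\infty e^{-(s-t)/2}\dd W(s)$ is stationary and does not depend on $p$. Bounding a supremum of squares by a sum over unit intervals of $x$, and using $\E\sup_{[0,1]}O_t^2=O(1/a)$, we get $\E\sup_{[0,1]}\|U_t\|^2=O(1/a)$. Thus $m=O(a^{-1/2})$ and $\chi(a^{-3/4})\to0$. Taking $r=a^{-3/4}$ gives the limit.

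ii) With $z=1/2-\mathrm i\omega$, the Fourier transform of $G(x,\cdot)$ is
\[
\widehat G(x,\omega)=\sqrt p\,e^{-px}\Big\{\frac{e^{zx}-1}z-\frac{px}{p-z}\Big\}.
\]
Expanding the square and integrating gives $\|\widehat G(\cdot,\omega)\|^2=\Phi(\omega)$. The claim follows from Plancherel's theorem.

iii) We have
\[
\int_0^\infty\widehat G(x,\omega)e^{-(\mu-a)x}\dd x=-\frac{\sqrt p\,(\mu-a)}{(\mu+1/2)^2}\cdot\frac z{(\mu+\mathrm i\omega)(a+\mathrm i\omega)}.
\]
The last fraction has squared modulus $A/(\omega^2+a^2)+(1-A)/(\omega^2+\mu^2)$, where $A=(1/4-a^2)/(\mu^2-a^2)\in[0,1]$. The corresponding covariance is
\[
\frac A{2a}e^{-a|t|}+\frac{1-A}{2\mu}e^{-\mu|t|}\ge\frac v2e^{-|t|/v},
\]
by Jensen's inequality, with equality at $t=0$. Also,
\[
\|U_t\|^2\ge p(2\mu+1-3p)\Big(\int_0^\infty U_t(x)e^{-(\mu-a)x}\dd x\Big)^2.
\]
Thus $\|U_t\|/\varsigma$ dominates a centred stationary Gaussian process with variance one and covariance at least $e^{-|t|/v}$. Slepian's inequality and \eqref{eq:ou} finish the proof.
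\end{proof}

Any fixed quantile of $\|U_0\|$ is $O(a^{-1/2})$, whereas $L_2$ has order $a^{-1}$. Calibrating $L$ to a fixed significance level therefore loses a power of $n$ in the MSE when $p$ is close enough to $1/2$. The effect is already present in the design $\gamma_X=0.5$, $\gamma_Y=0.8$ of \citet{BO}, for which $p=8/13$.

\begin{corollary}[The CM levels in use]
If $p=1$, the CM rule has MSE $O(k_*^{-1})$ whenever $L^2\ge0.36$. If $p=8/13$ and $L^2=0.25$, $0.5$ or $0.75$, then for large $n$ its MSE is at least $k_*^{-0.54}$, $k_*^{-0.81}$ or $k_*^{-0.95}$, respectively.
\end{corollary}

\begin{proof}
For $p=1$ we have $\Phi=(37w+72)/\{54(w+6)^2\}$. Its maximum is at $w=78/37$, which gives $\sigma=37/180$, and integration gives $m^2=5/54$. Hence $L_2^2\le(m+\sigma\sqrt2)^2<0.355$.

For $p=8/13$ take $\mu=0.55$, so that $v>7.42$ and $\varsigma^2>0.0554$. The three values of $L/\varsigma$ are below $2.13$, $3.01$ and $3.68$, and hence below $h_4>2.33$, $h_6>3.32$ and $h_7>3.75$. So $\theta(L+)$ is at most $4/7.42$, $6/7.42$ and $7/7.42$, respectively. Now apply Theorem \ref{thm:risk}.
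\end{proof}

In line with this, the Burr MSE reported by \citet{BO} for that design and $L^2=0.25$ moves only from $0.011$ to $0.010$ as $n$ grows from $5{,}000$ to $50{,}000$. An asymptotic result cannot, however, identify the cause at those sample sizes.

\subsection{A rule with an explicit critical level}

We finally give a rule whose critical level is known exactly and does not depend on the censoring. Let $N_k=\sum_{i\le k}\delta_{(i)}$ and $s_i=i\log(Z_{(i)}/Z_{(i+1)})$, and put
\[
\tilde\gamma_k=\frac{\sum_{i\le k}s_i}{N_k\vee1},\qquad
\widetilde D_k=\frac1{\sqrt{N_k}}\Big|\sum_{i\le k}\log\Big(\frac ki\Big)\Big(\delta_{(i)}-\frac{s_i}{\tilde\gamma_k}\Big)\Big|,
\]
with $\widetilde D_k=\infty$ if $N_k=0$. The estimator $\tilde\gamma_k$ is that of \citet{BGDF}. The statistic is a censored form of that of \citet{Ja}, whose use for Pareto-type tails is discussed by \citet{GBW}. It is a weighted sum of the increments $(\delta_{(i)}-s_i/\tilde\gamma_k)/i$ of the Extreme Nelson--Aalen estimator minus its Pareto fit. Let $\tilde k$ be the largest $k\le n/\log n$ with $\widetilde D_k<L$, and let $\tilde k=1$ if there is none.

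\begin{theorem}[Exact critical levels]\label{thm:hermite}
For every $p\in(0,1]$, $L>0$ and $q>0$,
\[
\E|\tilde\gamma_{\tilde k}-\gamma_X|^q=
\begin{cases}
O(k_*^{-q/2}),&\nu(L)>q,\\
k_*^{-\nu(L)/2+o(1)},&\nu(L)\le q.
\end{cases}
\]
For integer $q$ the critical level is therefore $h_q$. In particular, the MSE has the oracle order if $L>1$, and loses a power of $n$ if $L<1$.
\end{theorem}

\begin{proof}
We check the ingredients of the proof of Theorem \ref{thm:risk}. If $N_k\ge1$, then $\gamma_X/\tilde\gamma_k=1+S(k)/\Sigma(k)$, and
\[
\sqrt{N_k}\,\widetilde D_k=\Big|\int_1^kS(u)\frac{\dd u}u-\frac{S(k)}{\Sigma(k)}\int_1^k\Sigma(u)\frac{\dd u}u\Big|.
\]
The process $B^*(u)=B(u)-\int_0^uB(v)v^{-1}\dd v$ is a standard Brownian motion, as its covariance shows \citep[see][]{JY}. So $\Xi_t=e^{-t/2}B^*(e^t)$ is a stationary Ornstein--Uhlenbeck process with covariance $e^{-|t|/2}$. Also,
\[
\widetilde B(u)-B(u)=\frac{b+o(1)}{1+\beta}\,u\,(u/n)^\beta
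\]
uniformly for $u\le n/\log n$. Put $b'=b\beta/(1+\beta)^2$. Inserting Lemma \ref{lem:coupling} and $N_k=S(k)+\Sigma(k)$, we obtain, with the range and quantifiers of Theorem \ref{thm:approx},
\[
\big|\widetilde D_k-|\Xi_t+b'd_t|\big|\le\eta(1+d_t),\qquad
\sqrt k\,|\tilde\gamma_k-\gamma_X|\le C\big(1+e^{-t/2}|B(e^t)|+d_t\big).
\]
For $k_*^{1+\kappa}\le k\le n/\log n$, the same lemma gives $\widetilde D_k=(|b'|+o(1))d_{\log k}+O_\prec(1)$, so w.o.p.\ no such $k$ is accepted. These statements replace Theorem \ref{thm:approx} and Lemma \ref{lem:large}.

By \eqref{eq:ou}, symmetry and continuity of paths, the exponents for $|\Xi|$ are $\theta(L)=\bar\theta(L)=\nu(L)/2$. To replace Lemma \ref{lem:glue}, assume by symmetry that $b'>0$, and let $L'>L$. The events
\[
\{\Xi_t\ge L'\text{ on }[t_*-T,t_*]\},\qquad\{\Xi_t\ge L'-b'd_t/2\text{ for all }t\ge t_*\}
\]
are positively correlated by Slepian's inequality. The second has a fixed positive probability, since $d_t$ grows exponentially. On their intersection, $\Xi_t+b'd_t\ge L'+b'd_t/2$ for all $t\ge t_*-T$, as required.

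The lower bound in Theorem \ref{thm:risk} now goes through with $k_0=1$. Indeed, $\widetilde D_1=0$ when $\delta_{(1)}=1$, and $\log Z_{(1)}$ has weight at least $1/k$ in $\tilde\gamma_k$. In the upper bound we use $\tilde\gamma_k\le2k\max_i|\log Z_i|$. This adds a factor $k_*^{q\varepsilon}$ on $\{\hat t<\varepsilon t_*\}$ and a factor $n^q$ on $\mathcal G^c$. Neither affects the conclusion, because $\varepsilon$ is arbitrarily small and $\mathcal G$ holds w.o.p. Finally, $\mathit{He}_2(x)=x^2-1$ gives $h_2=1$.
\end{proof}

\section{Conclusion}

The level of a GoF selection rule determines the rate of its risk. For the extreme KS and CM rules, the oracle order holds above a critical level and fails by a power of $n$ below it. This level diverges as the uncensored proportion approaches one half, so a level chosen under light censoring need not be adequate under heavier censoring. For the Nelson--Aalen rule, every $L>1$ gives the oracle order of the MSE, whatever the censoring proportion.

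For the KS and CM rules, we have bounded the exponent $\theta$ but have not found it in closed form. We have also not shown that it is continuous, which would remove the countable exceptional set in Theorem \ref{thm:risk}. The exact order of the risk at the critical level remains open for all three rules.

\end{document}
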